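# A Short Proof of Rothschild's Two-Armed Bandit Theorem, with a Corrected Hypothesis

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A seller who learns about demand only from his own sales may charge the wrong price forever, even though he experiments optimally. This is the main theorem of Rothschild [10]. The reason is simple: a price which does badly for long enough is dropped, and once dropped it produces no evidence in its own favor. The known proofs take much more. Rothschild compactifies the space of sample statistics, constructs the value function by iteration, proves it continuous, and finishes with a covering argument. The simplest later proof I know, that of Brezzi and Lai [4], allows general rewards and many arms. But it rests on the Gittins index theorem [9], and so requires independent beliefs about the arms, a restriction Rothschild expressly declined to make.

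This paper gives a proof which allows dependent beliefs and uses neither a value function nor an index. Optimality enters once, to show that an arm is never played when its expected payoff is less than $1-\delta$ times that of the other, $\delta$ being the discount factor. It then remains to compare two posterior means. The tools are Jensen's inequality, the mean and variance of a beta distribution, and the law of large numbers. The conclusion is Rothschild's in full: it holds for every discount factor below one, every optimal strategy, and every interior pair of true parameters.

One qualification is unavoidable, because the theorem as printed is false. It asks only that the prior density be continuous, and positive inside the unit square. I give such a density under which one arm is never tried. I therefore add a condition, (2) below, which limits what failures on one arm can imply about the other. This condition follows from assertions that Rothschild uses in his own proof. For a density continuous on the closed square, it can fail only if the density vanishes along an entire edge. The main argument treats bounded densities. A short supplement covers unbounded ones which either are independent or satisfy Rothschild's assertions, so no prior for which his argument is valid is lost.

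Section 2 recalls the model and explains the idea. Section 3 contains the proof and the counterexample. Section 4 comments on their scope.

## 2. THE MODEL

In each period a store quotes one of two prices to a new customer. At price $i$ it makes a sale with probability $\Pi_i$, and a sale earns a known profit $q_i>0$. Equivalently, a player chooses between two slot machines, and machine $i$ pays $q_i$ for a success and nothing for a failure. Given the parameters, all trials are independent. The player does not know $(\Pi_1,\Pi_2)$ but has a prior over it. A strategy may use the whole history and private randomization. It is *optimal* if it maximizes the prior expectation of total payoff, discounted by the factor $\delta\in(0,1)$.¹

The idea of the proof can be seen with the uniform prior. After $n$ failures and no successes on machine 2, the player estimates its chance of success at $1/(n+2)$. After $s$ successes in $t$ trials on machine 1, he estimates its chance at $(s+1)/(t+2)$. The latter estimates are positive and tend to $\Pi_1>0$, so they have a positive lower bound. For large $n$ the estimate for machine 2 is a tiny fraction of that bound, and machine 2 is not worth another trial at any date. With a dependent prior each estimate responds to both records, and we must check that the comparison survives.²

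> ¹ Optimal strategies exist. The pure strategies form a compact product space on which expected payoff is continuous, and the others are mixtures of them.
>
> ² The plan of pairing a run of failures on one machine with a steady record on the other is Rothschild's, as is the probability space used below. He traces the underlying idea to Bellman [3]. Incomplete learning is studied for other independent bandits by Banks and Sundaram [2], and for general control problems, including correlated arms, by Easley and Kiefer [6]. Banihashem et al. [1, Theorem 6.1] give a short argument for correlated priors, which they credit to Sellke. It concerns a myopic player and probabilities averaged over the prior. Bounds on posteriors which are uniform in the data, and much finer than those needed here, appear in [5] and [8].

## 3. ANALYSIS OF THE MODEL

### A. *Preliminaries*

Write $(\pi_1,\pi_2)$ for the parameters regarded as random variables by the player, and $g$ for their prior density. Except in Proposition 2, we assume that

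$$g \text{ is bounded, continuous, and positive on } (0,1)^2. \tag{1}$$

Let $\lambda_i$ denote the posterior mean of $\pi_i$. The records that matter most consist of $s$ successes and $f$ failures on machine 1, together with $n$ failures and no successes on machine 2. After such a record the posterior density is proportional to

$$\pi_1^{s}(1-\pi_1)^{f}(1-\pi_2)^{n}g(\pi_1,\pi_2).$$

We write $P_{s,f,n}$, $E_{s,f,n}$, and $\lambda_i(s,f,n)$ for its probabilities, expectations, and means. The added condition is

$$\limsup_{n\to\infty}E_{0,k,n}[\pi_1(1-\pi_1)]>0\quad\text{for some integer }k\ge 0. \tag{2}$$

With $k=0$, this says that failures on machine 2 alone do not persuade the player that $\pi_1$ is 0 or 1. It holds with $k=0$ in each of the following cases.

(a) The prior is independent. The expectation then does not depend on $n$.

(b) There are constants with $0<a\le g\le b$. The expectation is then at least $a/(6b)$.

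(c) The density is continuous on the closed square and is not identically zero on the edge $\pi_2=0$. Since the density $(n+1)(1-y)^n$ concentrates at $y=0$, the expectation tends to
$$\int_0^1 x(1-x)g(x,0)\,dx\Big/\int_0^1 g(x,0)\,dx>0.$$

### B. *Two Inequalities*

The first inequality comes from the familiar comparison with a player who is told the parameters. It plays the part of the bounds on the Gittins index in [4].

**LEMMA 1.** *Under an optimal strategy, with probability one, whenever machine $j$ is chosen over machine $i$,*

$$q_j\lambda_j\ge(1-\delta)\,q_i\lambda_i. \tag{3}$$

*Proof.* Consider a finite history which, followed by the choice of $j$, has positive probability. It does not matter whether this means true or prior probability, since the prior excludes no finite string of outcomes. Let $E$ be the posterior expectation at this history.

Given the parameters and the past, no play has expected payoff above $U=\max(q_1\pi_1,q_2\pi_2)$. Continuing with the strategy is therefore worth at most $q_j\lambda_j+\delta E[U]/(1-\delta)$. Playing $i$ forever instead is worth $q_i\lambda_i/(1-\delta)$. This change cannot be an improvement, so

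$$q_i\lambda_i\le(1-\delta)\,q_j\lambda_j+\delta E[U]. \tag{4}$$

Substituting $E[U]\le q_i\lambda_i+q_j\lambda_j$ gives (3). ∎

The second inequality concerns a single coin. It is a form of the classical log-convexity of moments.

**LEMMA 2.** *Let a success probability $Z$ have any prior on $(0,1)$, and let $m(s,f)$ be its posterior mean after $s$ successes and $f$ failures. Then $m$ is nondecreasing in $s$ and nonincreasing in $f$, and*

$$m(s,f)^{s+1}\ge E[Z^{s+1}(1-Z)^f]. \tag{5}$$

*Proof.* If the current posterior has mean $m$ and variance $v$, a success moves the mean to $m+v/m$ and a failure moves it to $m-v/(1-m)$. This proves monotonicity. The right side of (5) is the prior probability of $f$ failures followed by $s+1$ successes, which is

$$E[(1-Z)^f]\;m(0,f)\,m(1,f)\cdots m(s,f)\le m(s,f)^{s+1}.\qquad∎$$

### C. *The Basic Results*

**THEOREM I.** *Let the prior satisfy (1) and (2), and let $\Pi_1,\Pi_2\in(0,1)$. Under any optimal strategy there is positive probability, at these true parameters, that machine 2 is played only finitely often and machine 1 forever after.*

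This includes Rothschild's case $\Pi_1<\Pi_2$, and it does not matter which machine is the more profitable. The proof rests on the following comparison.

**LEMMA 3.** *Assume (1) and (2), and let $c>0$. Fix a sequence of outcomes with $s_t$ successes and $f_t$ failures among its first $t$ terms, where $s_t/t\to\Pi_1\in(0,1)$. Then there is an $n$ such that*

$$\lambda_2(s_t,f_t,n)<c\,\lambda_1(s_t,f_t,n)\quad\text{for all }t\ge0. \tag{6}$$

*Proof.*³ We apply Lemma 2 once to each machine.

By (2), there are $k$ and $\eta\in(0,1)$ such that $E_{0,k,n}[\pi_1(1-\pi_1)]\ge\eta$ for infinitely many $n$. For these $n$, monotonicity in $f$, inequality (5) under $P_{0,k,n}$, and Jensen's inequality give

$$
\begin{aligned}
\lambda_1(s_t,f_t,n)^{s_t+1}&\ge\lambda_1(s_t,f_t+k,n)^{s_t+1}
\ge E_{0,k,n}\big[\pi_1^{s_t+1}(1-\pi_1)^{f_t}\big]\\
&\ge E_{0,k,n}\big[(\pi_1(1-\pi_1))^{t+1}\big]\ge\eta^{t+1}.
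\end{aligned}
$$

Since $\Pi_1>0$, the number $C=\sup_t (t+1)/(s_t+1)$ is finite. Thus, for infinitely many $n$,

$$\lambda_1(s_t,f_t,n)\ge\eta^{C}\quad\text{for all }t. \tag{7}$$

Now fix $\epsilon\in(0,1)$ with $\epsilon<c\eta^C$. For $0<r\le1$ the function $h_r(x)=\int_0^r g(x,y)\,dy$ is bounded, continuous, and positive on $(0,1)$. Let $B_t$ be a beta variable with parameters $(s_t+1,f_t+1)$. Its mean tends to $\Pi_1$ and its variance to zero, so

$$P_{s_t,f_t,0}(\pi_2<\epsilon)=\frac{E[h_\epsilon(B_t)]}{E[h_1(B_t)]}\longrightarrow\frac{h_\epsilon(\Pi_1)}{h_1(\Pi_1)}>0. \tag{8}$$

These positive probabilities therefore have a lower bound $\gamma>0$. Apply (5) under $P_{s_t,f_t,0}$ to $Z=1-\pi_2$, counting each failure of machine 2 as a success for $Z$. For all $t$ and $n$,

$$\big(1-\lambda_2(s_t,f_t,n)\big)^{n+1}\ge E_{s_t,f_t,0}\big[(1-\pi_2)^{n+1}\big]\ge\gamma(1-\epsilon)^{n+1}.$$

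Hence $\lambda_2(s_t,f_t,n)\le1-(1-\epsilon)\gamma^{1/(n+1)}$. This bound does not depend on $t$ and tends to $\epsilon$, so it is below $c\eta^C$ for all large $n$. Together with (7) this proves (6). ∎

> ³ If $0<a\le g\le b$, Lemma 2 is unnecessary and this proof reduces to one line. The standard comparison with the uniform prior (see, for example, [7]) gives
> $$\frac{\lambda_2(s_t,f_t,n)}{\lambda_1(s_t,f_t,n)}\le\frac ba\cdot\frac{t+2}{s_t+1}\cdot\frac1{n+2},$$
> and the middle factor is bounded in $t$.

*Proof of Theorem I.* Draw in advance two independent sequences of trials, with success probabilities $\Pi_1$ and $\Pi_2$. Each play of a machine reveals the next term of its sequence. Put $c=(1-\delta)q_1/q_2$, and let $G_n$ be the event that the first sequence satisfies (6). By the strong law of large numbers and Lemma 3, the union of the $G_n$ has probability one. So $\Pr(G_n)>0$ for some $n$.

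With probability $\Pr(G_n)(1-\Pi_2)^n>0$, the event $G_n$ occurs and the second sequence begins with $n$ failures. In that case, whenever machine 2 has been played exactly $n$ times, (6) gives $q_2\lambda_2<(1-\delta)q_1\lambda_1$, and by Lemma 1 the player chooses machine 1. Machine 2 is therefore played at most $n$ times. ∎

Rothschild's second theorem follows from (4), and does not need condition (2).

**THEOREM II.** *Let the prior satisfy (1), and let $\Pi_1,\Pi_2\in(0,1)$ with $q_1\Pi_1\ne q_2\Pi_2$. Under any optimal strategy, with probability one, only one machine is played infinitely often.*

*Proof.* Say $q_1\Pi_1>q_2\Pi_2$. Discard the null event on which the strong law fails for either sequence or (4) fails at some date. Suppose both machines are played infinitely often.

The posterior expectation of a bounded continuous function $\varphi$ is $E[\varphi(B)g(B)]/E[g(B)]$, where $B$ is the pair of independent beta variables describing the posterior from a uniform prior. The distribution of $B$ concentrates at $(\Pi_1,\Pi_2)$, so this ratio tends to $\varphi(\Pi_1,\Pi_2)$. Taking limits in (4) along the dates at which machine 2 is played gives

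$$q_1\Pi_1\le(1-\delta)q_2\Pi_2+\delta q_1\Pi_1,$$

a contradiction. ∎

### D. *The Condition on the Prior*

We show first that (2) cannot simply be omitted.

**PROPOSITION 1.** *For any $q_1,q_2>0$ and $\delta\in(0,1)$, there is a prior density, continuous on the closed unit square and positive in its interior, under which every optimal strategy almost surely never plays machine 1, whatever the true parameters.*

*Proof.* Put $L=q_1/((1-\delta)q_2)$. With $A$ a normalizing constant, let

$$g(x,y)=A\,y\,(1-x)^{L/y}\quad(y>0),\qquad g(x,0)=0.$$

This density is positive in the interior. It is continuous where $y>0$, and also where $y=0$ because $0\le g\le Ay$. Given $\pi_2=y$, the variable $\pi_1$ has a beta distribution with parameters $(1,1+L/y)$, whose mean is $y/(L+2y)<y/L$.

Trials on machine 2 leave this conditional distribution unchanged. As long as machine 1 is untried we thus have $\lambda_1<\lambda_2/L$, that is, $q_1\lambda_1<(1-\delta)q_2\lambda_2$. By Lemma 1, machine 1 is never tried.⁴ ∎

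> ⁴ Fudenberg and He [7] give related examples of full-support priors which block experimentation. One is a bandit whose prior has an atom. Another is a game in which dependent beliefs, with continuous and positive interior densities, make observations at one information set discourage experiments elsewhere. The mechanism here is of the second kind.

To locate the gap in [10], let $T_i$ and $N_i$ count trials and successes on machine $i$. Rothschild uses the coordinates $\mu_i=N_i/(1+T_i)$ and $\rho_i=1/(1+T_i)$, and relies on two assertions.

(R1) The $\lambda_i$ extend continuously to the closure of the set of attainable $(\mu,\rho)$, with $\lambda_i=\mu_i$ where $\rho_i=0$.

(R2) The extension has $\lambda_1>0$ where $\mu_2=\rho_2=0<\rho_1$.

The first is made at his Eq. (8), and the second in the proof of his Lemma 5. They cannot both hold in the example. There (R1) would give $\lambda_1(0,0,n)<\lambda_2(0,0,n)/L\to0$, contrary to (R2). The next proposition shows that the present proof applies whenever they do hold.

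**PROPOSITION 2.** *Let $g$ be continuous and positive on $(0,1)^2$, but not necessarily bounded.*

*(i) Assertions (R1) and (R2) together imply (2).*

*(ii) If both assertions hold, or if the prior is independent, then the conclusion of Theorem I holds for all $\Pi_1,\Pi_2\in(0,1)$.*

*Proof.* (i) By (R1), the limits $\ell_k=\lim_n\lambda_1(0,k,n)$ exist and tend to zero as $k\to\infty$. By (R2) they are positive. So for large $k$, as $n\to\infty$,

$$E_{0,k,n}[\pi_1(1-\pi_1)]=\big(1-\lambda_1(0,k,n)\big)\,\lambda_1(0,k+1,n)\longrightarrow(1-\ell_k)\,\ell_{k+1}>0.$$

(ii) Only the conclusion of Lemma 3 needs checking. Its proof used boundedness solely to bound the probabilities in (8) from below. For an independent prior these do not depend on $t$, and (2) holds, so that proof stands.

Under (R1) and (R2), consider the points $(\mu_1,\rho_1)=(s_t/(t+1),\,1/(t+1))$ together with their limit $(\Pi_1,0)$. They form a compact set on which $c\lambda_1-\lambda_2$ is positive when $\mu_2=\rho_2=0$. By uniform continuity it remains positive when $\mu_2=0$ and $\rho_2=1/(n+1)$ with $n$ large. This is (6). ∎

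## 4. CONCLUSION

Rothschild's economic conclusion survives the correction. Suppose the prior satisfies (1), and satisfies (2) under both labelings of the prices, as it does when the density is continuous and positive on the closed square. If the true sale probabilities lie in $(0,1)$ and the two prices are not equally profitable, an optimizing store almost surely settles on one of them, and each has positive probability of being the one.

The proof of Theorem I uses optimality only through (3). It therefore applies to any seller who refuses a price whenever its expected profit falls below a fixed positive fraction of the other's.

I have not shown that (2) is necessary, and I do not characterize all the priors for which the conclusion holds. Proposition 1 shows that some restriction is needed. If every disappointment at one price lowers the seller's opinion of the other in proportion, he may never have a reason to try the other at all.
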